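# Conditionally Optimal Depth Bounds for Parametric Families of High-Dimensional Kolmogorov Partial Differential Equations via Planted Matrix Products

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many layers a ReLU network of polynomial size needs to approximate a whole family of Kolmogorov partial differential equations (PDEs) with affine-linear coefficients and a basket put initial condition. For a single such equation at a fixed time, one hidden layer is known to suffice. We let all coefficients be inputs, uniformly distributed on a centered and suitably scaled box. For small mean errors $\varepsilon\ge 1/d$ in dimension $d$, we show that $\mathcal O(\log\log(1/\varepsilon))$ layers suffice. This order is also necessary if the one-cycle-versus-two-cycles conjecture holds for threshold circuits. Under that conjecture, every fixed depth therefore suffers from the curse of dimensionality. For a second family, with a random block drift of growing norm, we rule out fixed depth under the classical conjecture $\mathsf{NC}^1\not\subseteq\mathsf{TC}^0$. Both lower bounds rest on an unconditional reduction, which hides an arbitrary product of permutations in a PDE whose parameters are exactly uniformly distributed.

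## 1 Introduction

Consider the Kolmogorov PDEs
$$
\tfrac{\partial u_\gamma}{\partial t}=\tfrac12\operatorname{Trace}\big(\sigma_\gamma\sigma_\gamma^*\nabla_x^2u_\gamma\big)+\langle\mu_\gamma,\nabla_xu_\gamma\rangle,\qquad u_\gamma(x,0)=\varphi_\gamma(x),\tag{1}
$$
on $\mathbb R^d\times[0,1]$, with affine-linear coefficient maps and a basket put initial condition:
$$
\mu_\gamma(x)=Ax+b,\qquad \sigma_\gamma(x)=B_0+[B_1x|\cdots|B_dx],\qquad \varphi_\gamma(x)=\max\{K-\langle\ell,x\rangle,0\}.
$$
Here $\gamma=(A,b,B_0,\dots,B_d,K)$ is the parameter and $\ell=d^{-1/2}(1,\dots,1)$. Basket weights $1/d$ are obtained by multiplying $K$ and $u_\gamma$ by $d^{-1/2}$. By the Feynman–Kac formula, the *parametric solution map* is
$$
\bar u(\gamma,x,t):=u_\gamma(x,t)=\mathbb E[\varphi_\gamma(S_t)],\qquad dS_t=\mu_\gamma(S_t)\,dt+\sigma_\gamma(S_t)\,dW_t,\quad S_0=x.
$$

Berner, Dablander and Grohs [1] proposed to learn $\bar u$ with one network whose inputs include all entries of $\gamma$. Their generalization theorem, proved for a heat equation with Gaussian initial condition, uses $\operatorname{polylog}(d/\varepsilon)$ layers. Their main experiments, which include the basket put, use one fixed depth in all dimensions.

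In this work, we ask how far the depth can be lowered without incurring the *curse of dimensionality*, that is, while keeping the network size polynomial in $d$ and $1/\varepsilon$. For fixed $(\gamma,t)$ the answer is one hidden layer. Indeed, $S_t$ is an affine function of $x$, so a Monte Carlo average of $\varphi_\gamma(S_t)$ is already a shallow network [2, 3]. We show that, under standard conjectures on parallel computation, no fixed depth suffices once the coefficients become inputs.

### 1.1 PDEs and Network Depth: Current Research and Related Work

Upper bounds for parametric PDEs often emulate numerical linear algebra. Kutyniok et al. [4], for example, invert parametric stiffness matrices by repeated squaring and obtain polylogarithmic depth. In the opposite direction, Yarotsky [5] showed that fixed depth forces size $\varepsilon^{-c}$ for smooth nonlinear functions. Such a bound is compatible with the absence of the curse of dimensionality.

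Exponential separations between one and two hidden layers are known in several settings [6, 7], recently also for the uniform distribution on the cube [8]. Lower bounds at greater depths have been obtained for explicit functions unrelated to PDEs [9–12]. Rim et al. [13] separate deep from shallow reduced models for hyperbolic problems. For efficiently computable functions with moderate Lipschitz constants, superpolynomial lower bounds at every fixed depth would settle open problems in circuit complexity [14].

Closest to our approach are conditional depth bounds for sequence models. Sanford, Hsu and Telgarsky [15] use the cycle conjecture stated below for transformers, and Merrill, Petty and Sabharwal [16] use products of permutations for state-space models. Those results concern worst-case discrete inputs.

The learning problem of [1] instead measures the error on *random* parameters, so we need a reduction from the worst case to the average case. For products in a finite group, this is Kilian's randomization [17]. We construct an analogue for real matrices with independent entries, using the Gaussian conditioning familiar from Bolthausen's work [18].

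### 1.2 Novel Contribution

Our main step is unconditional. We show that any network that solves (1) on average over a box of parameters can be turned into a circuit of comparable depth that multiplies *every* sequence of $k$ permutations of $n$ points, provided $d\ge3^kn^2$. The required accuracy depends on $k$ only, and not on $n$ or $d$.

We complement this with networks of doubly logarithmic depth for all affine-linear coefficients with bounded Lipschitz constants, including multiplicative noise. Under the cycle conjecture, the two results determine the optimal depth on the box up to a constant factor. For a family with growing drift norm, the same method gives the conditionally optimal depth $\Theta(\log d)$ at accuracy $d^{-2}$.

To our knowledge, these are the first lower bounds for parametric Kolmogorov PDEs that exclude polynomial size at every fixed depth. Our construction also shows that they cannot be made unconditional without proving new circuit lower bounds.

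## 2 Reduction

A ReLU network has *size* at most $s$ if it has at most $s$ neurons, inputs included, and all its parameters are bounded by $2^s$. Its *depth* is its number of hidden layers. A *threshold circuit* is a Boolean circuit of unbounded fan-in with gates $\mathbf 1\{\sum_j\alpha_jz_j\ge\alpha_0\}$. All circuits and circuit classes are non-uniform.

Given a random input $\Lambda=(\gamma,x,t)$, we use the evaluation metric of [1],
$$
\mathcal E(\Phi):=\mathbb E\left[\frac{|\Phi(\Lambda)-\bar u(\Lambda)|}{1+|\bar u(\Lambda)|}\right].
$$
It is dominated by the $\mathcal L^1$-, $\mathcal L^2$- and $\mathcal L^\infty$-errors under the law of $\Lambda$, so our lower bounds hold for these as well.

We write $\|\cdot\|$ for Euclidean and operator norms, and set $\|B\|:=\|\sum_{i\ge1}B_i^*B_i\|^{1/2}$. Thus $\|A\|$ is the Lipschitz constant of $\mu_\gamma$, and $\|B\|$ is that of $\sigma_\gamma$ in the Frobenius norm $\|\cdot\|_F$.

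### 2.1 Example: Uniformly Distributed Affine-Linear Coefficients

In the *box family*, all input coordinates are independent and uniform, with
$$
A,B_0\in d^{-1/2}[-1,1]^{d\times d},\qquad B_1,\dots,B_d\in d^{-1}[-1,1]^{d\times d},
$$
$$
b,x\in[-1,1]^d,\qquad K\in[-1,1],\qquad t\in[0,1].
$$
These are the inputs of the basket put example in [1], with centered and rescaled ranges. The scaling keeps $\mathbb E[\bar u(\Lambda)^2]$ bounded independently of $d$. It does the same for $\|A\|$ and $\|B\|$, outside an event of probability $4e^{-d}$; see Lemma A.2.

The key idea is as follows. Put–call parity extracts $\langle\ell,e^{tA}x\rangle$ from $\bar u$, and the coefficient of $t^k$ contains a product of $k$ blocks of $A$. We would like these blocks to be given $n\times n$ permutation matrices $P_1,\dots,P_k$. However, a bound on $\mathcal E(\Phi)$ says nothing about such special inputs. Adding small multiples of the $P_i$ to random blocks does not help either, since it loses a power of $n$ in each factor.

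Instead, let $w\gg n$. Take independent standard Gaussian matrices $Z_i\in\mathbb R^{w\times n}$ and $\Xi_i\in\mathbb R^{w\times w}$, and let $Q_i$ be the orthonormalization of $Z_i$. The matrices
$$
G_i=Z_iP_iQ_{i-1}^*+\Xi_i(I-Q_{i-1}Q_{i-1}^*)
$$
are independent and standard Gaussian, whatever the $P_i$ are. Yet $G_i/\sqrt w$ acts approximately as $P_i$ between the hidden frames $Q_{i-1}$ and $Q_i$. Converting the Gaussian entries to uniform ones loses only a constant in each factor. This leads to the following theorem, proved in Section A.3 of the appendix.

**Theorem 1 (Reduction).** *There are absolute constants $k_0,C$ with the following property. Let $k\ge k_0$ and $d\ge3^kn^2$. Suppose that a ReLU network $\Phi$ of depth $L$ and size $s$ satisfies*
$$
\mathcal E(\Phi)\le k^{-5k}
$$
*for the $d$-dimensional box family. Then a threshold circuit of depth at most $C(L+1)$, with at most $(sk^k)^C$ gates, computes $P_k\cdots P_1$ for all $n\times n$ permutation matrices $P_1,\dots,P_k$.*

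## 3 Theoretical Guarantees

We begin with the upper bound. For $R\ge1$, call an input *$R$-admissible* if
$$
\|A\|,\ \|B\|,\ |K|\le R,\qquad \|b\|,\ \|B_0\|_F\le R\sqrt d,\qquad x\in[-R,R]^d,\qquad t\in[0,1].
$$

**Theorem 2 (Approximation).**

*(i) For every $R\ge1$ there is $C$ such that the following holds for all $d\ge2$ and $0<\varepsilon\le1/8$. Some ReLU network of depth at most $C\log\log(d/\varepsilon)$ and size at most $(d/\varepsilon)^C$ satisfies $|\Phi-\bar u|\le\varepsilon$ on all $R$-admissible inputs.*

*(ii) There are absolute constants $C,\varepsilon_0>0$ such that the following holds whenever $1/d\le\varepsilon\le\varepsilon_0$. Some ReLU network of depth at most $C\log\log(1/\varepsilon)$ and size at most $d^C$ satisfies $\mathcal E(\Phi)\le\varepsilon$ for the box family.*

The proof is in Section A.4. Apart from a bounded number of layers, the networks only evaluate circuits for iterated matrix products. If iterated products of integer matrices had threshold circuits of bounded depth and polynomial size, Theorem 2 would hold with bounded depth. Excluding such circuits is an open problem, so a matching lower bound currently needs an assumption. We use the following one.

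**Cycle Conjecture.** *For every $a>0$ there is $c>0$ such that the following holds for all large even $N$. Every threshold circuit with at most $N^a$ gates that distinguishes one cycle of length $N$ from two cycles of length $N/2$, given the adjacency matrix, has depth at least $c\log N$.*

This is the circuit form of a standard conjecture in massively parallel computation [15, 19]. It follows from the version with polynomially many machines, which can evaluate a layer of majority gates in a bounded number of rounds.

**Theorem 3 (Optimal Depth).** *Assume the Cycle Conjecture. For every $a>0$ there are $c,\varepsilon_0>0$ such that the following holds whenever $1/d\le\varepsilon\le\varepsilon_0$. Every ReLU network of size at most $d^a$ with $\mathcal E(\Phi)\le\varepsilon$ for the box family has depth at least*
$$
c\log\log(1/\varepsilon).
$$

The proof is in Section A.5. For every sufficiently large $a$, this matches Theorem 2(ii).

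Theorem 3 also applies to the Multilevel architecture of [1]. With frozen batch normalization statistics, a Multilevel network with $l$ levels can be written as a ReLU network of depth less than $2^l$. Under the conjecture, no fixed number of levels achieves error $1/d$ at polynomial size, regardless of the training method.

Larger drifts require more depth. In the *cascade family*, we have $w=k^5$ and $d=(k+1)w$, and the coordinates form $k+1$ groups $I_0,\dots,I_k$ of size $w$. The inputs are independent and are distributed as follows:

- The blocks $A_{I_i,I_{i-1}}$ are uniform on $[-1,1]^{w\times w}$. The diagonal entries of $A$ equal $-\sqrt{w/3}$, and all other entries vanish.
- The volatility is $B_1=\beta I$, with $\beta$ uniform on $[0.1,0.6]$. The other $B_i$ and $b$ vanish.
- The variables $K,x,t$ are as in the box family.

The mean reversion keeps $\mathbb E[\bar u(\Lambda)^2]\le4$.

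**Theorem 4 (Large Drift).** *Consider the cascade family for all large $k$, with the requirement $\mathcal E(\Phi)\le d^{-2}$.*

*(i) ReLU networks of polynomial size and depth $\mathcal O(\log d)$ meet the requirement.*

*(ii) If ReLU networks of polynomial size and bounded depth meet it, then $\mathsf{NC}^1\subseteq\mathsf{TC}^0$.*

*(iii) Under the Cycle Conjecture, ReLU networks of polynomial size need depth $\Omega(\log d)$ to meet it.*

Here $\mathsf{NC}^1$ is the class of functions with Boolean formulas of polynomial size. The class $\mathsf{TC}^0$ consists of those with threshold circuits of polynomial size and bounded depth. The proof is in Section A.5.

## 4 Conclusion

An individual basket put equation at a fixed time needs one hidden layer. Under the Cycle Conjecture, the parametric box family needs exactly $\Theta(\log\log(1/\varepsilon))$ layers at polynomial size, for small $\varepsilon\ge1/d$. The obstruction is present for randomly drawn parameters and in the error metric used in the experiments of [1].

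The results are asymptotic, and we have not optimized the constants. The networks in Theorem 2 have polynomial width, whereas those in the generalization theorem of [1] have width $\mathcal O(d)$. Our lower bounds use drift entries of both signs. They do not cover the positive ranges in the experiments of [1], or families in which only the volatility varies.

## Broader Impact

This work is theoretical. It indicates that experience with individual PDEs may be a poor guide to the architecture of a parametric solver. It does not imply that any particular trained model is inaccurate.

## A Appendix

Constants $c,C>0$ may change from line to line. They are absolute unless stated otherwise. We write $[y]_H=\max\{-H,\min\{y,H\}\}$ for clipping, which costs one ReLU layer. We set $\operatorname{sign}(0)=1$ and denote entrywise multiplication by $\odot$.

### A.1 Preliminaries

We use two classical facts about circuits.

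- Sums of $m$ integers with $m$ bits, and products and comparisons of two such integers, have circuits of bounded depth with $m^{\mathcal O(1)}$ majority and negation gates [20]. By table lookup, so does any Boolean function of $\mathcal O(\log m)$ bits.
- Every threshold gate with $m$ inputs has an equivalent form with integer coefficients of $\mathcal O(m\log m)$ bits [21]. It can therefore be replaced by a circuit of the preceding kind.

**Lemma A.1 (Networks and Circuits).** *On Boolean inputs, the following hold.*

*(i) For a ReLU network $\Phi$ of depth $L$ and size $s$, some threshold circuit of depth $C(L+1)$ with $s^C$ gates outputs $1$ where $\Phi\ge2/3$ and $0$ where $\Phi\le1/3$.*

*(ii) A threshold circuit of depth $L$ with $s$ gates and inputs is computed by a ReLU network of depth $CL$ and size $s^C$.*

*Proof.* For (i), the neuron values and their Lipschitz constants with respect to the parameters are at most $2^{Cs^2}$. Rounding the parameters to $\mathcal O(s^2)$ binary places thus changes the output by less than $1/6$. The rounded network can be evaluated exactly with numbers of $\mathcal O(s^3)$ bits, at bounded circuit depth per layer. Compare the result with $1/2$.

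For (ii), pass to majority gates and use $\mathbf 1\{y\ge0\}=\max\{y+1,0\}-\max\{y,0\}$ for integers $y$. ∎

The box family has a useful symmetry. For every diagonal sign matrix $\Sigma$, its law is invariant under
$$
(A,b,B_0,B_i,x)\mapsto(\Sigma A\Sigma,\Sigma b,\Sigma B_0,\Sigma B_i\Sigma,\Sigma x).
$$
If these maps send a random vector $Y$ to $\Sigma Y$, then $\mathbb E[Y_iY_j]=0$ for $i\ne j$, and hence
$$
\mathbb E\langle\ell,Y\rangle^2=\tfrac1d\,\mathbb E\|Y\|^2.\tag{2}
$$

**Lemma A.2 (Moments).** *There is an absolute constant $R_0$ such that an input from the box family is $R_0$-admissible with probability at least $1-4e^{-d}$. Moreover, $\mathbb E\,e^{\|A\|^2}\le C$ and $\mathbb E[\bar u(\Lambda)^2]\le C$.*

*Proof.* An $m\times m'$ matrix with independent centered entries in $[-1,1]$ has norm at most $C(\sqrt m+\sqrt{m'}+r)$ with probability at least $1-2e^{-r^2}$ [22, Theorem 4.4.5]. Apply this to $\sqrt d\,A$ and to the $d^2\times d$ matrix obtained by stacking $dB_1,\dots,dB_d$. We get
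$$
\mathbb P\big(\max\{\|A\|,\|B\|\}>C(1+r)\big)\le4e^{-dr^2}.
$$
This gives the first claim. For each fixed $\kappa$, it also bounds $\mathbb E\exp(\kappa\|A\|^2+\kappa\|B\|^2)$ uniformly for large $d$. The remaining dimensions are covered by compactness.

Itô's formula and Gronwall's inequality give
$$
\mathbb E\big[\|S_t\|^2\mid\Lambda\big]\le4d\exp(1+2\|A\|+2\|B\|^2).
$$
By (2) with $Y=S_t$, we conclude that $\mathbb E[\bar u(\Lambda)^2]\le2+2\,\mathbb E\langle\ell,S_t\rangle^2\le C$. ∎

### A.2 Planted Matrix Products

Let $w\ge n$. A *frame* is a matrix $Q\in\mathbb R^{w\times n}$ with $Q^*Q=I$. Integrals over frames refer to the orthogonally invariant probability measure.

**Definition A.1 (Row Sampler).** Let $z\sim\mathcal N(0,I_n)$, and let $\omega$ be an independent auxiliary random variable. A measurable map $F$ is a *row sampler with correlation* $\rho\in(0,1]$ if:

1. For every frame $Q$, the vector $a=F(Q,z,\omega)$ is uniform on $[-\sqrt3,\sqrt3]^w$.
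2. The matrix $\Delta(Q):=\mathbb E[za^*]-\rho Q^*$ satisfies $\int\|\Delta(Q)\|^2\,dQ\le n^2/w$.

We need two samplers. The first is computed by one layer of threshold gates. The second has correlation one and will be implemented by table lookup.

**Lemma A.3 (Existence of Samplers).**

*(i) Let $\omega=(h,r)$, with $h\sim\mathcal N(0,I_w)$ and $r$ independent and uniform on $[0,\sqrt3]^w$. Then*
$$
F(Q,z,\omega)=r\odot\operatorname{sign}\big(Qz+(I-QQ^*)h\big)
$$
*is a row sampler with correlation $\rho_0:=\sqrt{3/(2\pi)}$.*

*(ii) There is a row sampler with correlation $1$.*

*Proof.* For (i), the vector $g=Qz+(I-QQ^*)h$ is standard Gaussian, and $z=Q^*g$. Thus $a$ is uniform and $\mathbb E[za^*]=Q^*\mathbb E[ga^*]=\rho_0Q^*$.

For (ii), we use the following consequence of [23, Proposition 3.1]. Suppose that a centered random vector $Y$ and a random matrix $T$ satisfy $\mathbb E[Yf(Y)]=\mathbb E[T\nabla f(Y)]$ for all smooth test functions $f$. Then $Y$ can be coupled with a standard Gaussian vector $z$ so that $\mathbb E\|z-Y\|^2\le\mathbb E\|T-I\|_F^2$.

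Let $a$ be uniform on $[-\sqrt3,\sqrt3]^w$, and let $q_1,\dots,q_w\in\mathbb R^n$ be the rows of $Q$. Integration by parts shows that the hypothesis holds with
$$
Y=Q^*a,\qquad T=\sum_j\tfrac{3-a_j^2}{2}\,q_jq_j^*.
$$
The scalar factors are independent, with mean $1$ and variance $1/5$. We can therefore couple $a$ and $z$ so that $\mathbb E\|z-Q^*a\|^2\le\frac15\sum_j\|q_j\|^4$. Since $\mathbb E[aa^*]=I$, the Cauchy–Schwarz inequality gives the same bound for $\|\mathbb E[za^*]-Q^*\|^2$. Its average over frames is
$$
\frac{n(n+2)}{5(w+2)}\le\frac{3n^2}{5w}.
$$
Let $F$ sample $a$ conditionally on $z$. To ensure measurability in $Q$, use the coupling of the nearest frame in a sufficiently fine finite net. The slack in the last bound absorbs this change. ∎

Fix a row sampler. Let $Z_0,\dots,Z_k\in\mathbb R^{w\times n}$ be independent standard Gaussian matrices. Let $z_{ij}$ be row $j$ of $Z_i$, and put $Q_i=Z_i(Z_i^*Z_i)^{-1/2}$.

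For permutation matrices $P=(P_1,\dots,P_k)$, define $U_i\in\mathbb R^{w\times w}$ to have the rows
$$
F(Q_{i-1},P_i^*z_{ij},\omega_{ij}),\qquad j=1,\dots,w,
$$
with independent auxiliary variables $\omega_{ij}$. With a further independent $r$, uniform on $[0,\sqrt3]^w$, put
$$
y_0=r\odot\operatorname{sign}(Z_0e_1),\qquad
\zeta=w^{-(k+1)/2}\,\mathbf 1^*U_k\cdots U_1y_0,\qquad
\xi=w^{-1/2}\,\mathbf 1^*Z_ke_1.
$$
The standard Gaussian variable $\xi$ does not depend on $P$, and $U_i$ depends on $P$ only through $P_i$.

**Lemma A.4 (Planting).** *For every $P$, the entries of $y_0,U_1,\dots,U_k$ are independent and uniform on $[-\sqrt3,\sqrt3]$. For every $H>0$,*
$$
\Big|\mathbb E\big[[\xi]_H\,\zeta\big]-\rho_0\rho^k(P_k\cdots P_1)_{11}\Big|\le\frac{3kn}{\sqrt w}+e^{-H^2/4}.
$$

*Proof.* Let $\mathcal F_i$ be generated by $r$, by $Z_0,\dots,Z_i$, and by the auxiliary variables with first index at most $i$. The vectors $P_i^*z_{ij}$, $1\le j\le w$, are independent, standard Gaussian, and independent of $\mathcal F_{i-1}$. Hence $U_i$ is uniform conditionally on $\mathcal F_{i-1}$. This proves the first claim.

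Set $y_i=U_iy_{i-1}/\sqrt w$. The first claim gives $\mathbb E\|y_i\|^2=w$ and $\mathbb E\zeta^2=1$. We track the vectors
$$
m_i:=w^{-1}\,\mathbb E[Z_i^*y_i]\in\mathbb R^n,
$$
starting from $m_0=\rho_0e_1$. Conditioning on $\mathcal F_{i-1}$ and summing over rows yields
$$
m_i=w^{-1/2}P_i\,\mathbb E\big[(\rho Q_{i-1}^*+\Delta(Q_{i-1}))\,y_{i-1}\big].
$$
Since $|1-\tau|\le|1-\tau^2|$ for each singular value $\tau$ of $Z_i/\sqrt w$, we have
$$
\mathbb E\|Q_i-Z_i/\sqrt w\|^2\le\mathbb E\|Z_i^*Z_i/w-I\|_F^2=\frac{n(n+1)}w\le\frac{2n^2}w.
$$
Each $Q_i$ has the invariant distribution on frames. The Cauchy–Schwarz inequality therefore gives
$$
\|m_i-\rho P_im_{i-1}\|\le(\sqrt2+1)\,n/\sqrt w.
$$
By induction, $\|m_k-\rho_0\rho^kP_k\cdots P_1e_1\|\le3kn/\sqrt w$.

For $j\ne j'$, the centered variable $(Z_k)_{j1}$ is independent of $(y_k)_{j'}$. Thus $\mathbb E[\xi\zeta]=(m_k)_1$. Finally, $\mathbb E(\xi-[\xi]_H)^2\le e^{-H^2/2}$, so clipping changes this expectation by at most $e^{-H^2/4}$. ∎

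The next lemma turns such a correlation into an answer for every $P$.

**Lemma A.5 (Decoding).** *Suppose $\mathbb E[\bar u(\Lambda)^2]\le\kappa$, where $\kappa\ge1$. For each $k$-tuple $P$ in a set of tuples of $n\times n$ permutation matrices, let $\Lambda(P)$ have the law of $\Lambda$. Let $V$ be a random variable on the same probability space, not depending on $P$, with $|V|\le v$ for some $v\ge1$. Assume that for every $P$,*
$$
\big|\mathbb E[V\bar u(\Lambda(P))]-(P_k\cdots P_1)_{11}\big|\le\tfrac18.
$$
*If $\mathcal E(\Phi)\le(4096\kappa v^2)^{-1}$, then there are $J\le C\kappa^2v^4kn^2$ realizations $(V_j,\Lambda_j(\cdot))$ such that, for every $P$,*
$$
\Big|\frac1J\sum_{j=1}^JV_j\,[\Phi(\Lambda_j(P))]_{64\kappa v}-(P_k\cdots P_1)_{11}\Big|\le\frac13.\tag{3}
$$

*Proof.* Put $H=64\kappa v$. Distinguishing the cases $|\bar u|\le H$ and $|\bar u|>H$ gives
$$
\mathbb E\big|[\Phi(\Lambda)]_H-\bar u(\Lambda)\big|\le(1+H)\,\mathcal E(\Phi)+\frac{2\kappa}H\le\frac1{16v}.
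$$
For independent realizations, the average in (3) thus has bias at most $3/16$. Its summands are bounded by $vH$, and there are at most $2^{kn^2}$ tuples. By Hoeffding's inequality and a union bound, all sampling errors are at most $1/8$ with positive probability. ∎

### A.3 Proof of Theorem 1

**Step 1: A uniformly distributed input.** Put $w=\lfloor d/(k+1)\rfloor$, so that $w\ge d/(4k)\ge n$ for large $k$. Choose disjoint coordinate sets $I_0,\dots,I_k$ of size $w$. Use the sampler of Lemma A.3(i) and independent uniform signs $\chi_0,\dots,\chi_k$. Define $\Lambda(P)$ by
$$
A_{I_i,I_{i-1}}=\frac{\chi_iU_i}{\sqrt{3d}}\quad(1\le i\le k),\qquad x_{I_0}=\frac{\chi_0y_0}{\sqrt3},
$$
drawing all other coordinates independently from their uniform laws. By Lemma A.4, $\Lambda(P)$ has exactly the law of the box family.

**Step 2: The weight.** Put $m=6k$. We need a polynomial $q$ with
$$
\int_0^1q(t)t^j\,dt=\mathbf 1\{j=k\}\quad(0\le j\le m),\qquad \sup_{[0,1]}|q|\le32^m.\tag{4}
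$$
Let $\mathsf L_j$ be the shifted Legendre polynomials, and let $\alpha_j$ be the coefficient of $t^k$ in $\mathsf L_j$. Take $q=\sum_{j\le m}(2j+1)\alpha_j\mathsf L_j$. Orthogonality gives the moment conditions. The bound follows from $|\mathsf L_j|\le1$ and $|\alpha_j|=\binom jk\binom{j+k}k\le8^m$. Set
$$
\chi=\chi_0\cdots\chi_k,\qquad V_0=\chi\,q(t)\,[\xi]_k.
$$

**Step 3: Put–call parity.** Let $\lambda^-$ be obtained from an input $\lambda$ by negating $x,b,B_0,K$. This replaces $S_t$ by $-S_t$, so
$$
\bar u(\lambda)-\bar u(\lambda^-)=K-\langle\ell,e^{tA}x\rangle-\int_0^t\langle\ell,e^{\tau A}b\rangle\,d\tau.
$$
Negating $\chi_0$, together with $b,B_0,K$ and the coordinates of $x$ outside $I_0$, shows that $(V_0,\Lambda(P))$ and $(-V_0,\Lambda(P)^-)$ have the same law. On the right-hand side above, only the middle term depends on $\chi_0$. Hence
$$
-2\,\mathbb E[V_0\,\bar u(\Lambda(P))]=\mathbb E\big[V_0\langle\ell,e^{tA}x\rangle\big].\tag{5}
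$$

**Step 4: Isolating the product.** Expand the exponential in (5). By (4) and the independence of $t$, the only term of order at most $m$ that survives has order $k$.

In $\chi\langle\ell,A^kx\rangle$, averaging over the signs retains only the monomials that contain a coordinate of $x_{I_0}$ and one entry from each of the $k$ planted blocks. These correspond to paths through $I_0,I_1,\dots,I_k$ in this order. The term of order $k$ therefore equals
$$
\frac1{k!}\Big(\frac w{3d}\Big)^{(k+1)/2}\,\mathbb E\big[[\xi]_k\,\zeta\big].
$$
For the remaining terms, the Cauchy–Schwarz inequality gives
$$
\Big\|\sum_{j>m}\frac{t^jA^j}{j!}\Big\|\le\Big(\sum_{j\ge0}\frac{\|A\|^{2j}}{j!}\Big)^{1/2}\Big(\sum_{j>m}\frac1{j!}\Big)^{1/2}\le\frac{e^{\|A\|^2/2}}{\sqrt{m!}}.
$$
By Step 1, $x$ is centered with covariance $I/3$ and is independent of $(A,t)$. Also $\|V_0\|_{\mathcal L^2}\le32^m$. By Lemma A.2, these terms contribute at most $C32^m/\sqrt{m!}$ to (5).

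Define
$$
\theta=\frac1{k!}\Big(\frac{\rho_0^2w}{3d}\Big)^{(k+1)/2},\qquad V=-\frac{2V_0}\theta.
$$
For large $k$, we have $\theta\ge k^{-k}(8\pi k)^{-(k+1)/2}\ge k^{-2k}$. Moreover, $m!\ge k^{6k}$ and $n/\sqrt w\le2\sqrt k\,3^{-k/2}$. Lemma A.4 now yields
$$
\big|\mathbb E[V\bar u(\Lambda(P))]-(P_k\cdots P_1)_{11}\big|
\le\rho_0^{-k-1}\big(6k^{3/2}3^{-k/2}+e^{-k^2/4}\big)+C32^{6k}k^{-k}.
$$
Since $\rho_0^{-2}=2\pi/3<3$, this is at most $1/8$ for large $k$.

**Step 5: The circuit.** We have $|V|\le v:=2k\,32^{6k}k^{2k}$, and $k^{-5k}v^2\to0$. By Lemma A.2, the hypotheses of Lemma A.5 hold for $k\ge k_0$. Fix the realizations it provides.

Every sign in the row sampler is now the sign of an affine function of the entries of one $P_i$. A single layer of threshold gates computes all these signs, and each $\Lambda_j(P)$ is affine in the resulting bits. As a function of these bits, the average in (3) is a ReLU network of depth $L+1$. Its size is at most $(sk^k)^C$, since $s\ge d$. By Lemma A.1(i), we obtain a circuit for $(P_k\cdots P_1)_{11}$.

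Any other entry becomes the $(1,1)$ entry after a fixed permutation of the rows of $P_k$ and the columns of $P_1$. Running $n^2$ copies in parallel completes the proof. ∎

### A.4 Proof of Theorem 2

In this section, constants may depend on $R$, and "polynomial" means at most $(d/\varepsilon)^C$. It suffices to obtain error $C\varepsilon$ and then run the construction with $\varepsilon/C$ in place of $\varepsilon$.

**Step 1: Truncating the Euler–Maruyama product.** Append the constant coordinate $\sqrt d$ to $S_t$. The resulting equation is linear, with
$$
\tilde x=\begin{pmatrix}x\\ \sqrt d\end{pmatrix},\qquad
\tilde A=\begin{pmatrix}A&b/\sqrt d\\0&0\end{pmatrix},\qquad
\tilde B_i=\begin{pmatrix}B_i&B_0e_i/\sqrt d\\0&0\end{pmatrix}.
$$
On admissible inputs, $\|\tilde A\|,\|\tilde B\|\le2R$ and $\|\tilde x\|\le2R\sqrt d$.

Let $M=\lceil d/\varepsilon^2\rceil$, and let $\eta=(\eta_{ji})$ have independent standard Gaussian entries. Define
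$$
X_j=\frac tM\tilde A+\sqrt{\frac tM}\sum_{i=1}^d\eta_{ji}\tilde B_i,\qquad
\mathcal S(z)=(I+zX_M)\cdots(I+zX_1)\tilde x=\sum_{r\ge0}z^rY_r.
$$
Then $\mathcal S(1)$ is the Euler–Maruyama approximation. Its root mean square error is at most $C\sqrt{d/M}\le C\varepsilon$; see [24, Theorem 10.2.2]. The usual proof by the Itô isometry and Gronwall's inequality gives a constant depending only on $R$.

For complex $|z|\le2$ and a deterministic vector $y$,
$$
\mathbb E\|(I+zX_j)y\|^2=\big\|(I+\tfrac{zt}M\tilde A)y\big\|^2+\tfrac{|z|^2t}M\sum_i\|\tilde B_iy\|^2\le(1+\tfrac CM)\|y\|^2.
$$
Thus $\mathbb E\|\mathcal S(z)\|^2\le Cd$. Cauchy's formula on $|z|=2$ gives
$$
\big(\mathbb E\|Y_r\|^2\big)^{1/2}\le C\sqrt d\,2^{-r}.\tag{6}
$$
For $2\le k\le C\log(d/\varepsilon)$, let $\hat S$ consist of the first $d$ coordinates of $\sum_{r<k}Y_r$. Put $\bar u_k=\mathbb E_\eta[\varphi_\gamma(\hat S)]$.

We also need continuity of $\bar u_k$. Change every input coordinate by at most $\delta\le d^{-2}$, keeping $t\in[0,1]$. The new input is $(R+1)$-admissible, and $t\tilde A$, $\sqrt t\tilde B$ and $\tilde x$ change by at most $Cd^{3/2}\sqrt\delta$ in their respective norms. For $|z|\le2$, the mean square difference $D_j$ of the two recursions satisfies
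$$
D_0\le Cd^3\delta,\qquad D_j\le(1+C/M)D_{j-1}+Cd^4\delta/M.
$$
Hence $D_M\le Cd^4\delta$. By Cauchy's formula again, $\bar u_k$ changes by at most $Cd^2\sqrt\delta$. Let $\delta$ be the largest power of two with $d^2\sqrt\delta\le\varepsilon$.

**Step 2: Reading the digits of the input.** We use shifted grids, in the spirit of [25]. Let $p$ be the input dimension and $H=d/\varepsilon$. Let $G$ be the smallest power of two with $G\ge pH/\varepsilon$.

For $g=0,\dots,G-1$, round every input coordinate down to the grid $\delta(\mathbb Z+g/G)$, projecting the rounded time to $[0,1]$. The $\mathcal O(\log(d/\varepsilon))$ binary digits of a rounded coordinate are step functions with polynomially many jumps. One ReLU layer computes them exactly, except within distance $\delta/(3G)$ of a grid point.

Each coordinate is exceptional for at most one $g$. For every admissible input, at least $G-p$ grids therefore produce all digits correctly.

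**Step 3: Fixing the samples.** We have $\mathbb E_\eta[\varphi_\gamma(\hat S)^2]\le Cd$, so clipping at $H$ changes the mean by at most $C\varepsilon$. The logarithm of the number of rounded admissible inputs is polynomial. Hoeffding's inequality and a union bound give polynomially many realizations $\eta^{(1)},\dots,\eta^{(J)}$, with polynomially bounded entries, such that
$$
\Big|\frac1J\sum_{j=1}^J\big[\varphi_\gamma(\hat S(\eta^{(j)}))\big]_H-\bar u_k\Big|\le C\varepsilon
$$
at all rounded admissible inputs.

**Step 4: Evaluating the truncated product.** Let $\mathbf X$ be the block matrix, indexed by $0,\dots,M$, with $\mathbf X_{ji}=X_j$ for $i<j$ and zero blocks otherwise. Then
$$
Y_r=\sum_{j_1<\dots<j_r}X_{j_r}\cdots X_{j_1}\tilde x=\sum_{j=0}^M(\mathbf X^r)_{j0}\,\tilde x.
$$
Only products of fewer than $k$ matrices are needed, although the scheme has $M$ steps.

The dimension and entries of $\mathbf X$ are polynomially bounded. Thus $Ck\log(d/\varepsilon)$ binary places of $\mathbf X$ and $\tilde x$ determine $\hat S$ up to $\varepsilon$. A circuit of bounded depth and polynomial size computes such approximations from the input digits, using a table for $\sqrt{t/M}$. The powers $\mathbf X^r$, $r<k$, are then computed exactly by binary product trees. Each of the $\lceil\log_2k\rceil$ levels has bounded circuit depth and polynomial size.

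Convert these circuits to ReLU networks by Lemma A.1(ii). Recover $\hat S$ and the rounded strike linearly from their digits, apply $\varphi_\gamma$, clip at $H$, and average over samples and grids. The exceptional grids contribute at most $CpH/G\le C\varepsilon$ to the error. We obtain a network $\Phi_k$ of polynomial size and depth $C\log k$ such that
$$
|\Phi_k|\le H\ \text{ everywhere},\qquad |\Phi_k-\bar u_k|\le C\varepsilon\ \text{ on admissible inputs}.
$$

**Step 5: Choosing $k$.** For (i), take $k=\lceil\log_2(d/\varepsilon)\rceil$. Then (6) and the Euler–Maruyama bound give $|\bar u_k-\bar u|\le C\varepsilon$.

For (ii), take $R=R_0$ and $k=\lceil\log_2(1/\varepsilon)\rceil$. Let $Y$ consist of the first $d$ coordinates of $\sum_{r\ge k}Y_r$ on admissible inputs, and let $Y=0$ otherwise. Admissibility is invariant under the sign symmetries, so (2) and (6) give $\mathbb E\langle\ell,Y\rangle^2\le C4^{-k}$. The admissible inputs therefore contribute at most $C\varepsilon$ to $\mathcal E(\Phi_k)$. By Lemma A.2, the other inputs contribute at most $4e^{-d}(1+H)\le C\varepsilon$, because $\varepsilon\ge1/d$. ∎

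### A.5 Proofs of Theorems 3 and 4

Given a graph on $N$ vertices with all degrees equal to two, define a permutation $\pi$ of the $N^2$ ordered pairs of vertices. If $\{i,j\}$ is an edge, let $\pi(i,j)=(j,j')$, where $j'$ is the other neighbor of $j$. Fix all other pairs.

The permutation matrix of $\pi$ is computable from the adjacency matrix in bounded depth. For the two types of graph in the Cycle Conjecture, $\pi^{N/2}$ is the identity exactly when there are two cycles.

*Proof of Theorem 3.* Let $\Phi$ have depth $L$, size at most $d^a$ and error at most $\varepsilon$. Let $k$ be the largest integer with $k^{5k}\le1/\varepsilon$. For small $\varepsilon_0$,
$$
k\ge k_0,\qquad 3^k\le k^k\le d^{1/5},\qquad \log k\ge\tfrac12\log\log(1/\varepsilon).
$$
Let $N$ be the largest even integer at most $d^{1/5}$, and put $n=N^2$. Then $3^kn^2\le d$, so Theorem 1 applies.

Compute $\pi^{N/2}$ by a $k$-ary tree of the resulting circuits, padding with identity matrices. Since $k\le N$, the tree has at most $2\log N/\log k$ levels. We obtain a circuit for the cycle problem of depth at most
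$$
C(L+1)\frac{\log N}{\log k}.
$$
It has at most $N^{a'}$ gates, where $a'$ depends only on $a$. The conjecture implies $L+1\ge c\log k$ with $c=c(a)>0$. Decreasing $\varepsilon_0$ and $c$ gives the claim. ∎

*Proof of Theorem 4.* Put $\nu=\sqrt{w/3}$ and write $A=\nu(\hat A-I)$. Then $\hat A^{k+1}=0$, and the random entries of $\hat A$ have variance $1/w$. We have
$$
f:=\langle\ell,e^{tA}x\rangle=\sum_{j=0}^kp_j(t)\langle\ell,\hat A^jx\rangle,\qquad p_j(t)=e^{-\nu t}\frac{(\nu t)^j}{j!},
$$
$$
\bar u=\mathbb E_W\big[\max\{K-fe^{\beta W^1_t-\beta^2t/2},0\}\big].\tag{7}
$$
Independence gives $\mathbb E\langle\ell,\hat A^jx\rangle^2\le1$ and $\mathbb E\|\hat A^j\|_F^2\le d$. Since $\sum_jp_j\le1$, it follows that $\mathbb Ef^2\le1$. Together with $0\le\bar u\le1+|f|$, this gives $\mathbb E[\bar u(\Lambda)^2]\le4$.

**Upper bound.** By Markov's inequality, with probability at least $1-d^{-10}$, all powers $\hat A^j$ have norm at most $d^6$. On this event, expanding the powers shows that a perturbation of norm $\delta$ changes each $\hat A^j$, $j\le k$, by at most $d^6((1+d^6\delta)^k-1)$. Rounding the inputs to a sufficiently fine grid of inverse polynomial mesh thus changes $f$ by at most $d^{-3}$.

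Read the digits as in Step 2 of Section A.4. Compute $f$ up to $Cd^{-3}$ by binary product trees, using tables for the $p_j$, and clip it at $d^3$. The clipping causes mean error at most $d^{-3}$.

For $|f|\le d^3$, the right-hand side of (7) is $1$-Lipschitz in $f$ and $K$, and $Cd^3$-Lipschitz in $\beta\sqrt t$. It can therefore be tabulated up to $d^{-3}$ using $\mathcal O(\log d)$ input bits. Clip the final output at $1+d^3$ and average over the shifted grids. The resulting network has polynomial size, depth $\mathcal O(\log d)$ and error $\mathcal O(d^{-3})$. This proves (i).

**Reduction.** Let $n=k$, and let each $P_i$ be a transposition or the identity. Encode $P_i$ by one indicator bit for each possibility. Use the sampler of Lemma A.3(ii) and independent uniform signs, and set
$$
\hat A_{I_i,I_{i-1}}=\chi_iU_i/\sqrt w,\qquad x_{I_0}=\chi_0y_0/\sqrt3,\qquad V_0=\chi_0\cdots\chi_k\,[\xi]_{10}.
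$$
Draw the other random inputs independently. By Lemma A.4, $\Lambda(P)$ has the law of the cascade family.

Identity (5) holds as before, and sign averaging removes all terms with $j<k$. Hence
$$
-2\,\mathbb E[V_0\,\bar u(\Lambda(P))]=\frac{\bar p}{\sqrt{3(k+1)}}\,\mathbb E\big[[\xi]_{10}\,\zeta\big],\qquad \bar p:=\int_0^1p_k(t)\,dt.
$$
The number $\nu\bar p$ is the probability that a Gamma variable with mean $k+1$ is at most $\nu$. For large $k$, Markov's inequality gives $\nu\bar p\ge1/2$. Therefore
$$
\theta:=\frac{\rho_0\bar p}{\sqrt{3(k+1)}}\ge\frac{\rho_0}{2\sqrt d}.
$$
The weight $V=-2V_0/\theta$ satisfies $|V|\le C\sqrt d$. By Lemma A.4, for large $k$,
$$
\big|\mathbb E[V\bar u(\Lambda(P))]-(P_k\cdots P_1)_{11}\big|\le\rho_0^{-1}\big(3k^{-1/2}+e^{-25}\big)\le\tfrac18.
$$
Thus Lemma A.5 applies whenever $\mathcal E(\Phi)\le d^{-2}$ and $k$ is large.

For a fixed realization, each $U_i$ depends only on $P_i$, so $\Lambda_j(P)$ is affine in the indicator bits. By Lemma A.1(i), a network of depth $L$ and size $s$ yields a circuit of depth $C(L+1)$ with $s^C$ gates for $(P_k\cdots P_1)_{11}$. Using $P_1$ and $P_k$ to select an entry, we can compute the whole product of any $k-2$ transpositions or identities within bounds of the same form.

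**Consequences.** By Barrington's theorem [26], every function in $\mathsf{NC}^1$ is represented by a product of polynomially many permutations of five points. Each factor depends on one input bit, and the product is the identity or a fixed $5$-cycle according to the function value. Each factor is a product of four transpositions or identities. This proves (ii).

For (iii), the permutation $\pi$ first reverses each directed edge and then swaps the two edges leaving each vertex. It is therefore a product of at most $N^3$ fixed transpositions, each switched on by a conjunction of adjacency bits. Hence $\pi^{N/2}$ is a product of at most $N^4$ such factors.

Take $N$ to be the largest even integer with $N^4\le k-2$. We obtain a circuit of polynomial size and depth $C(L+1)$ for the cycle problem. The Cycle Conjecture gives $L=\Omega(\log N)=\Omega(\log d)$. ∎
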